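# Knowledge Compilation in Multi-Agent Epistemic Logics via a Single Product

Claude

*Autonomous unpublished manuscript*

## Abstract

Reasoning in the multi-agent logic $\mathsf{K}_n$ is intractable, but some tasks become easy after compilation into a normal form. Fang, Wang, Wang and Wen introduced such a form, $\mathsf{SDNF}$, over any propositional language that represents terms and clauses in polynomial size. Their main result is that compilation costs a single exponential, that the compiled terms are logically separable, and that polytime satisfiability, bounded conjunction and forgetting are inherited from the propositional language. We give a short, self-contained proof. Both the size bound and the correctness of forgetting are read off from the product that computes the conjunction of two formulas. We also give direct proofs of their succinctness results. Finally, one more compilation rule handles $\mathsf{K45}_n$ with the alternating version of $\mathsf{SDNF}$, and lowers their double-exponential bound for that logic to a single exponential.

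## 1 Introduction

A multi-agent epistemic planner repeatedly conjoins new information to its knowledge base, forgets obsolete variables, and tests entailment. Entailment in $\mathsf{K}_n$ is PSPACE-complete (Halpern and Moses 1992). Knowledge compilation (Darwiche and Marquis 2002) addresses this by translating the knowledge base in advance into a fragment where these operations are cheap.

Several such fragments are known. Cover disjunctive normal form ($\mathsf{CDNF}$) goes back to Janin and Walukiewicz (1995), and ten Cate et al. (2006) gave a single-exponential translation into it. Bienvenu (2008) introduced prime implicate normal form ($\mathsf{PINF}$). Wang et al. (2009) computed forgetting for $\mathcal{ALC}$ concepts through a disjunctive form. Fang et al. (2018; 2019) defined the separability-based forms $\mathsf{SDNF}$ and $\mathsf{SCNF}$, whose propositional parts are written in a language of the user's choice.

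The usual arguments treat compilation, conjunction and forgetting separately. Fang et al. (2018) compile by distributing at each modal level, which needs its own size analysis. They justify forgetting through logical separability, a clausal form of the query, and a three-way analysis of entailment. For cover forms, forgetting is usually justified through bisimulations (D'Agostino and Lenzi 2006). Another route uses a terminating sequent calculus (Bílková 2007). Bezhanishvili, ten Cate and Iemhoff (2025) survey proof methods for interpolation in $\mathsf{K}$.

Our contributions are as follows.

1. We derive the main result of Fang et al., stated below as Theorem 3.1, from two elementary lemmas: the tableau rule for $\mathsf{K}_n$ and a product construction (Section 3).
2. We obtain compilation by structural recursion. The number of propositional parts is submultiplicative under the product, which gives the size bound. We also prove their succinctness theorem (Section 4).
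3. We obtain forgetting by comparing two products of the same shape. This needs no further model construction and no analysis of entailment by cases (Section 5).
4. We extend compilation and the algorithms to alternating forms in $\mathsf{K45}_n$, with a single-exponential bound (Section 6).

The two constructions are known. The tableau rule is classical. The product is that of Fang et al. (2018, Proposition 5.5), and Huang et al. (2017) give a version for cover formulas, with a recursive test for joint satisfiability. The arrangement resembles the use of product, projection and emptiness for tree automata. The simplification is that the separate arguments for compilation and forgetting can be dropped. We do not revisit the hardness results or the planning application of Fang et al.

## 2 The multi-agent modal logic $\mathsf{K}_n$

**Syntax and semantics.** Fix agents $1,\dots,n$ and countably many variables. Formulas are built from variables, $\top$ and $\bot$ using $\neg,\land,\lor,\Box_i,\Diamond_i$. They have their usual meaning in Kripke models with one relation $R_i$ per agent, and $\models$ is local entailment.

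The *size* $|\phi|$ counts symbols other than parentheses, with all abbreviations written out. The *depth* of $\phi$ is its maximal nesting of modalities. An *epistemic literal* is a formula $\Box_i\phi$ or $\Diamond_i\phi$. A formula is *basic* if it is propositional or an epistemic literal. It is *$Q$-free* if it contains no variable from $Q$.

We write $\mathcal L_0,\mathcal L_0'$ for propositional languages. As in Fang et al. (2018), **we assume throughout that every propositional term and clause, including $\top$ and $\bot$, has a polynomial-size equivalent in each of them.** They are *dual* if the negation of a formula of either can be expressed in the other in polynomial time.

**Normal forms.** The next two definitions are needed only for the succinctness results.

**Definition 2.1.** A $\mathsf{CDNF}$ formula is $\bot$ or a disjunction of formulas $\tau\land\bigwedge_{i\in B}\nabla_i\Phi_i$. Here $\tau$ is a satisfiable propositional term, $B$ is a set of agents, and $\Phi_i$ is a finite set of such disjunctions. As in Fang et al., $\nabla_i\Phi$ is an abbreviation for $\Box_i\bigvee\Phi\land\bigwedge_{\phi\in\Phi}\Diamond_i\phi$.

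Following Bienvenu (2008), an *implicate* of $\phi$ is a disjunction of propositional and epistemic literals entailed by $\phi$. It is *prime* if no implicate is strictly stronger.

**Definition 2.2.** A $\mathsf{PINF}$ formula is $\top$, $\bot$, or a satisfiable, non-valid conjunction listing its own prime implicates, once each up to equivalence. In each conjunct:

- no disjunct is redundant, and all operands of modalities are in $\mathsf{PINF}$;
- each agent $i$ has at most one disjunct $\Diamond_i\gamma$, and this $\gamma$ entails $\beta$ for each disjunct $\Box_i\beta$.

**Queries and transformations.**

**Definition 2.3.** A $Q$-free formula $\psi$ is a *result of forgetting $Q$ in $\phi$* if $\phi$ and $\psi$ entail the same $Q$-free formulas.

It follows that $\phi\models\psi$ and that $\psi$ is unique up to equivalence.

A language satisfies **CO** if satisfiability of its formulas is decidable in polynomial time. The following properties say that an operation can be computed within the language, up to equivalence, in polynomial time:

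- $\land$**BC**: the conjunction of two formulas;
- $\lor$**C**: the disjunction of any number of formulas;
- **CD**: the substitution of $\top$ or $\bot$ for chosen variables;
- **FO** and **SFO**: forgetting a finite set of variables, and forgetting one variable.

## 3 Separability-based forms and their product

For a formula $\beta$ and a finite, possibly empty list $\Gamma$ of formulas, define the *block*
$$[\beta;\Gamma]_i=\Box_i\beta\land\bigwedge_{\gamma\in\Gamma}\Diamond_i\gamma .$$
Every conjunction of basic formulas is equivalent to one of the form
$$\alpha\land\bigwedge_{i\in B}[\beta_i;\Gamma_i]_i,\qquad \alpha\text{ propositional}.\tag{1}$$

**Definition 3.1** (Fang et al. 2018). An $\mathsf{SDNF}_{\mathcal L_0}$ formula is a nonempty disjunction of *separability-based terms* (STEs). An STE is a formula (1) in which $\alpha\in\mathcal L_0$, all $\beta_i$ and all members of $\Gamma_i$ are in $\mathsf{SDNF}_{\mathcal L_0}$, and
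$$\gamma\models\beta_i\quad\text{for all } i\in B,\ \gamma\in\Gamma_i.\tag{2}$$
The form $\mathsf{SCNF}_{\mathcal L_0}$ is defined by exchanging $\land$ with $\lor$, exchanging $\Box_i$ with $\Diamond_i$, and reversing (2). We omit the subscript when all propositional formulas are allowed.

We regard these formulas as parsed according to the definition. The occurrences of propositional parts $\alpha$, at all levels, are the *components* of $\phi$, and $N(\phi)$ is their number. Erasing them leaves the *skeleton*, which has size $O(N(\phi))$.

Replacing components by equivalent ones preserves both meaning and condition (2). Pushing a negation down to the components turns $\mathsf{SDNF}$ into $\mathsf{SCNF}$, and conversely.

**Definition 3.2.** A formula (1) is *logically separable* if each basic formula that it entails follows from a single conjunct $\alpha$, $\Box_i\beta_i$ or $\Diamond_i\gamma$.

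We can now state the main result.

**Theorem 3.1.** *In $\mathsf K_n$ the following hold.*

1. *Every formula $\phi$ has equivalents in $\mathsf{SDNF}_{\mathcal L_0}$ and in $\mathsf{SCNF}_{\mathcal L_0}$ of size at most $3^{|\phi|}\,\mathrm{poly}(|\phi|)$.*
2. *Every STE is logically separable.*
3. *$\mathsf{SDNF}_{\mathcal L_0}$ satisfies $\lor\mathbf C$, and it satisfies each of $\mathbf{CO}$, $\land\mathbf{BC}$, $\mathbf{CD}$, $\mathbf{FO}$, $\mathbf{SFO}$ that $\mathcal L_0$ satisfies.*
4. *If $\mathcal L_0$ satisfies $\mathbf{CO}$ and $\land\mathbf{BC}$ and is dual to $\mathcal L_0'$, then $\phi\models\psi$ is decidable in polynomial time for $\phi\in\mathsf{SDNF}_{\mathcal L_0}$ and $\psi\in\mathsf{SCNF}_{\mathcal L_0'}$.*

Part 2 is proved in this section, part 1 in Section 4, and parts 3 and 4 in Section 5. The first lemma is the tableau rule.

**Lemma 3.1.** *A formula (1), with arbitrary $\beta_i$ and $\Gamma_i$, is satisfiable iff $\alpha$ and all the formulas $\beta_i\land\gamma$ with $i\in B$, $\gamma\in\Gamma_i$ are satisfiable.*

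*Proof.* Necessity is immediate. For sufficiency, take disjoint pointed models of the formulas $\beta_i\land\gamma$. Add a root satisfying $\alpha$ whose $i$-successors are the points chosen for agent $i$. ∎

By (2), an STE is therefore satisfiable iff its $\alpha$ and all its $\gamma$ are. A disjunction is satisfiable iff some disjunct is. Applying these two rules recursively gives the following.

**Corollary 3.1.** *Satisfiability of an $\mathsf{SDNF}$ formula is determined, in linear time, by its skeleton and by which of its components are satisfiable.*

*Proof of Theorem 3.1(2).* Let an STE $t$ entail a basic formula $\eta$, which we may assume is not valid. If $t$ is unsatisfiable, then so is $\alpha$ or some $\Diamond_i\gamma$, and that conjunct entails $\eta$. Otherwise apply Lemma 3.1 to $t\land\neg\eta$.

- If $\eta$ is propositional, it gives $\alpha\models\eta$.
- If $\eta=\Box_i\theta$, it gives $i\in B$ and $\beta_i\models\theta$.
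- If $\eta=\Diamond_i\theta$, it gives some $\gamma\in\Gamma_i$ with $\gamma\equiv\beta_i\land\gamma\models\theta$. ∎

We will not use separability again. The second ingredient is the product.

**Definition 3.3.** For $\mathsf{SDNF}$ formulas, put $(\bigvee_a t_a)\otimes(\bigvee_b t'_b)=\bigvee_{a,b}(t_a\otimes t'_b)$. For STEs $t,t'$ with propositional parts $\alpha,\alpha'$, the term $t\otimes t'$ has propositional part $\alpha\land\alpha'$. If an agent has a block in only one of $t,t'$, that block is copied. Two blocks $[\beta;\Gamma]_i$ and $[\beta';\Gamma']_i$ are merged into
$$\big[\ \beta\otimes\beta'\ ;\ (\gamma\otimes\beta')_{\gamma\in\Gamma},\ (\beta\otimes\gamma')_{\gamma'\in\Gamma'}\ \big]_i .$$
No simplification is performed.

**Lemma 3.2.** *Let $\phi,\psi\in\mathsf{SDNF}$.*

(a) *$\phi\otimes\psi$ is in $\mathsf{SDNF}$ and is equivalent to $\phi\land\psi$.*

(b) *$N(\phi\otimes\psi)\le N(\phi)N(\psi)$.*

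(c) *Each component of $\phi\otimes\psi$ is a component of $\phi$, a component of $\psi$, or a conjunction of one of each. The skeleton of the product, and the positions from which its components are taken, depend only on the skeletons of $\phi$ and $\psi$.*

*Proof.* Part (c) holds because the construction never inspects a component. We prove (a) and (b) by induction on depth. Both pass from terms to disjunctions, so consider terms $t,t'$.

The merged block is equivalent to the conjunction of the two blocks, because
$$\Box_i\beta\land\Box_i\beta'\equiv\Box_i(\beta\land\beta'),\qquad \Box_i\beta'\land\Diamond_i\gamma\equiv\Box_i\beta'\land\Diamond_i(\gamma\land\beta').$$
It satisfies (2), since $\gamma\land\beta'$ and $\beta\land\gamma'$ entail $\beta\land\beta'$. This proves (a).

If $\beta,\Gamma,\beta',\Gamma'$ contain $b,d,b',d'$ components, the merged block contains at most $bb'+db'+bd'\le(b+d)(b'+d')$. Let $e_i,e_i'$ count the components in the $i$-blocks of $t,t'$, an absent block counting $0$. Then
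$$N(t\otimes t')\le 1+\sum_i(e_i+e_i'+e_ie_i')\le\Big(1+\sum_i e_i\Big)\Big(1+\sum_i e'_i\Big)=N(t)N(t').\qquad∎$$

## 4 Expressiveness and Succinctness

With the product in hand, a formula can be compiled one connective at a time.

*Proof of Theorem 3.1(1).* Push all negations to the variables. Put $C(\ell)=\ell$ for a propositional literal or constant $\ell$, and
$$\begin{aligned}
C(\phi\lor\psi)&=C(\phi)\lor C(\psi), & C(\Box_i\phi)&=\top\land\Box_iC(\phi),\\
C(\phi\land\psi)&=C(\phi)\otimes C(\psi), & C(\Diamond_i\phi)&=\top\land\Box_i\top\land\Diamond_iC(\phi).
\end{aligned}$$
By Lemma 3.2(a), $C(\phi)$ is an $\mathsf{SDNF}$ formula equivalent to $\phi$. It has no new variables.

If the compiled operands have $a,b\ge1$ components, the binary rules produce at most $\max(a+b,ab)\le3ab$ components. The modal rules produce at most $a+2\le3a$. Hence $N(C(\phi))\le3^m$, where $m\le|\phi|$ counts the binary connectives and modalities of $\phi$.

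Each component is a conjunction of literals and constants. So it is equivalent to $\bot$ or to a term with at most $|\phi|$ literals, and we replace it by a polynomial-size equivalent in $\mathcal L_0$. For $\mathsf{SCNF}_{\mathcal L_0}$, negate $C(\neg\phi)$ and do the same with the resulting clauses. ∎

The rest of this section compares the four normal forms and is not needed for Theorem 3.1. Write $\mathcal L\le\mathcal L'$ if every $\mathcal L'$ formula has an $\mathcal L$ equivalent of polynomially bounded size.

| | $\mathsf{SDNF}_{\mathcal L_0'}$ | $\mathsf{SCNF}_{\mathcal L_0'}$ | $\mathsf{CDNF}$ | $\mathsf{PINF}$ |
|---|:-:|:-:|:-:|:-:|
| $\mathsf{SDNF}_{\mathcal L_0}$ | $\le^*$ | $\not\le$ | $\le$ | $\not\le$ |
| $\mathsf{SCNF}_{\mathcal L_0}$ | $\not\le$ | $\le^*$ | $\not\le$ | $\le$ |
| $\mathsf{CDNF}$ | $\not\le$ | $\not\le$ | $\le$ | $\not\le$ |
| $\mathsf{PINF}$ | $\not\le$ | $\not\le$ | $\not\le$ | $\le$ |

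*Table 1: The row language compared with the column language. Starred entries assume $\mathcal L_0\le\mathcal L_0'$.*

**Theorem 4.1** (Fang et al. 2018). *Every entry of Table 1 is correct in $\mathsf K_n$.*

*Proof.* *Positive entries.* A $\mathsf{CDNF}$ formula is an $\mathsf{SDNF}$ formula whose components are terms or $\bot$. After padding with disjuncts $\bot$ and $\Diamond_i\bot$, a $\mathsf{PINF}$ formula is an $\mathsf{SCNF}$ formula whose components are clauses or $\top$. The positive entries follow by translating components.

*Disjunctive against conjunctive forms.* Let $F_k=\bigwedge_{j=1}^k(p_j\lor\Diamond_1q_j)$. We use the standard fooling-set argument.

For $X,Y\subseteq\{1,\dots,k\}$, let $M_{X,Y}$ have two worlds. The root makes exactly the $p_j$ with $j\in X$ true. The other world makes exactly the $q_j$ with $j\notin Y$ true, and is the only $1$-successor of both worlds. There are no other edges. Then $F_k$ holds at the root iff $Y\subseteq X$.

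An STE true in $M_{X,X}$ and $M_{Y,Y}$ is also true in $M_{X,Y}$ and $M_{Y,X}$, since its propositional part sees only the root and its blocks see only the other world. If the STE entails $F_k$, this forces $X=Y$. So $F_k$ needs $2^k$ disjuncts in $\mathsf{SDNF}$ or $\mathsf{CDNF}$. By duality, $\neg F_k$ needs $2^k$ conjuncts in $\mathsf{SCNF}$ or $\mathsf{PINF}$.

On the other hand, $\neg F_k$ has a linear-size $\mathsf{CDNF}$, since $\Box_1\neg q_j\equiv\nabla_1\emptyset\lor\nabla_1\{\neg q_j\}$.

Also, $F_k$ is itself in $\mathsf{PINF}$. To see this, let $c$ be a disjunction of propositional and epistemic literals that follows from no conjunct of $F_k$. Write $\neg c$ as (1), with $\alpha$ a term and $1\in B$. For each $j$, either $\alpha\land p_j$ or $\beta_1\land q_j$ is satisfiable. Add $p_j$ or $\Diamond_1q_j$ to $\neg c$ accordingly. Since $\alpha$ is a term, Lemma 3.1 shows that the result is satisfiable, so $F_k\not\models c$. Thus every implicate follows from a conjunct. No conjunct entails another, so the conjuncts are the prime implicates. The other conditions of Definition 2.2 are evident.

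With the positive entries, this gives the eight negative entries between a disjunctive and a conjunctive form.

*$\mathsf{CDNF}\not\le\mathsf{SDNF}_{\mathcal L_0'}$.* The formula $C(\Diamond_1^kp)$ has $2k+1$ components, each $\top$ or $p$. Any equivalent formula has depth at least $k$, as it must detect the value of $p$ at the end of a path of length $k$. A $\mathsf{CDNF}$ formula of that depth has size at least $2^k$, because $\nabla_i\Phi$ contains each member of $\Phi$ twice.

*$\mathsf{PINF}\not\le\mathsf{SCNF}_{\mathcal L_0'}$.* Take the familiar propositional example
$$G_k=(p_1\lor\dots\lor p_k)\land\bigwedge_{j=1}^k(\neg p_j\lor q_j),$$
which has polynomial size in $\mathsf{SCNF}_{\mathcal L_0'}$. It entails the $2^k$ inequivalent clauses $c=z_1\lor\dots\lor z_k$ with $z_j\in\{p_j,q_j\}$. If an implicate $c'$ entails $c$, each satisfiable disjunct of $c'$ is some $z_j$, since Lemma 3.1 excludes epistemic literals. Every $z_j$ must occur, because $G_k$ has a model making only $p_j$ and $q_j$ true. So all $2^k$ clauses are prime. ∎

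## 5 Queries and Transformations

For a propositional formula $\alpha$, let $\alpha^Q$ be the disjunction of all its instances under substitutions of constants for the variables in $Q$. For every $Q$-free propositional $\alpha'$, including $\top$,
$$\alpha\land\alpha'\text{ is satisfiable}\iff\alpha^Q\land\alpha'\text{ is satisfiable}.\tag{3}$$
For $\phi\in\mathsf{SDNF}$, obtain $\phi^Q$ by replacing each component $\alpha$ with $\alpha^Q$.

**Proposition 5.1.** *If $\phi\in\mathsf{SDNF}$, then $\phi^Q$ is in $\mathsf{SDNF}$ and is a result of forgetting $Q$ in $\phi$.*

*Proof.* We use induction on depth. For each outermost block $[\beta;\Gamma]_i$ and each $\gamma\in\Gamma$, the induction hypothesis gives $\gamma\models\beta\models\beta^Q$, and hence $\gamma^Q\models\beta^Q$. So $\phi^Q\in\mathsf{SDNF}$.

Let $\eta$ be $Q$-free, and compare
$$\phi\otimes C(\neg\eta)\qquad\text{with}\qquad\phi^Q\otimes C(\neg\eta).$$
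By Lemma 3.2(c) and (3), they have the same skeleton, and corresponding components are equisatisfiable. By Corollary 3.1, the two products are equisatisfiable. That is, $\phi\models\eta$ iff $\phi^Q\models\eta$. ∎

The formula $C(\neg\eta)$ appears only in the proof. The algorithm never computes it.

**Example 5.1.** Forgetting $p$ separately in the two operands of $\Box_i(\neg p\lor q)\land\Diamond_ip$ loses the consequence $\Diamond_iq$. Taking the product of the two conjuncts first gives $\Box_i(\neg p\lor q)\land\Diamond_i((\neg p\lor q)\land p)$, up to conjuncts $\top$. Forgetting in its components gives the correct result $\Box_i\top\land\Diamond_iq$.

*Proof of Theorem 3.1(3) and (4).* The property $\lor$**C** holds by definition. For the others, use the corresponding algorithm for $\mathcal L_0$.

- **CO.** Test each component and apply Corollary 3.1.
- $\land$**BC.** Form $\phi\otimes\psi$, computing the conjunctions of components in $\mathcal L_0$. Each pair of terms visited produces a component. By Lemma 3.2(b) and (c), there are thus at most $N(\phi)N(\psi)$ calls, each on two components of the input.
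- **FO** and **SFO.** Forget in each component and apply Proposition 5.1.
- **CD.** Substitute in each component. Substitution preserves entailment, and hence (2).

For part 4, duality turns $\neg\psi$ into an $\mathsf{SDNF}_{\mathcal L_0}$ formula in polynomial time. Conjoin it with $\phi$ and test satisfiability. ∎

This completes the proof of Theorem 3.1.

## 6 Extension to $\mathsf{K45}_n$

In this section all models are transitive and Euclidean. Equivalently,
$$t\in R_i(s)\ \Longrightarrow\ R_i(t)=R_i(s).\tag{4}$$
Call an occurrence of a modality *repeated* if the nearest enclosing modality belongs to the same agent. A formula without repeated occurrences is *alternating* (Hales, French and Davies 2012). The alternating fragments of our forms are written $\mathsf{ASDNF}$, $\mathsf{ASCNF}$ and $\mathsf{ACDNF}$.

Fang et al. (2018) first remove repetitions and then compile, paying an exponential for each step. We do both in one recursion. For the related logic $\mathsf{KD45}_n$, Huang et al. (2017) state a single-exponential bound for alternating cover forms and use a model construction like the one below.

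**Theorem 6.1.** *In $\mathsf{K45}_n$, parts 1, 3 and 4 of Theorem 3.1 hold for $\mathsf{ASDNF}$ and $\mathsf{ASCNF}$, with $9^{|\phi|}$ in place of $3^{|\phi|}$. If $n\ge2$, the part of Table 1 not involving $\mathsf{PINF}$ holds for the alternating forms.*

*Proof.* *The two lemmas.* Lemma 3.1 holds for alternating formulas (1). Take disjoint pointed models as before. For each point $s$ chosen for agent $i$, add a copy $s'$ with the same valuation and the same $j$-successors for $j\ne i$. Let $W_i$ be the set of these copies. Make $W_i$ the set of $i$-successors of the new root and of each member of $W_i$. Then (4) holds. Also, $s'$ still satisfies its formula $\beta_i\land\gamma$, which has no outermost modality of agent $i$.

The product preserves alternation, by induction, because it introduces no new agent among the outermost modalities. So Lemma 3.2 holds for $\mathsf{ASDNF}$.

*Compilation.* Let $O$ be $\Box_i$ or $\Diamond_i$. Suppose that $\chi$, with negations pushed to the variables, has an occurrence of an epistemic literal $\lambda$ of agent $i$ outside all other modalities. Write $\chi_\top,\chi_\bot$ for the results of replacing that occurrence by a constant.

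By (4), $\lambda$ has the same value at a world and at all its $i$-successors. By monotonicity, $O\chi_\bot\models O\chi_\top$. Splitting on the value of $\lambda$ gives $O\chi\equiv(\lambda\land O\chi_\top)\lor O\chi_\bot$. Whenever such a $\lambda$ exists, we therefore use the rule
$$C(O\chi)=\big(C(\lambda)\otimes C(O\chi_\top)\big)\lor C(O\chi_\bot).$$
Otherwise we use the rules of Section 4. No rule introduces a new agent among the outermost modalities, so the output is alternating.

Let $\mu$ count binary connectives and modalities, with repeated occurrences counted twice. In the new rule, $\mu(O\chi)=a+b+1$, where $a=\mu(\lambda)$ and $b=\mu(O\chi_\top)=\mu(O\chi_\bot)$. So the recursion terminates. Since $3^a3^b+3^b\le3^{a+b+1}$, the induction of Section 4 gives $N(C(\phi))\le3^{\mu(\phi)}\le9^{|\phi|}$. The rest of the proof of part 1, and all proofs in Section 5, apply unchanged.

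*Succinctness.* The positive entries and the bounds for $F_k$ and $\neg F_k$ carry over. Indeed, $F_k$ is in $\mathsf{ASCNF}$, the cover form of $\neg F_k$ is alternating, and the models $M_{X,Y}$ satisfy (4). In the depth argument, replace $\Diamond_1^kp$ by $\Diamond_1\Diamond_2\Diamond_1\cdots p$. Use a path whose edges alternate between the two agents, and give each non-root world a loop for the agent of its incoming edge. ∎

Table 3 of Fang et al. (2018) prints $\not\le$ for $\mathsf{ASDNF}$ against $\mathsf{ACDNF}$. This appears to be a misprint: their text, like the inclusion used above, gives $\le$.

## 7 Conclusions

The main result on $\mathsf{SDNF}$ rests on the tableau rule and one product. The product at most multiplies the numbers of components, which gives single-exponential compilation. It never inspects the components, which reduces modal forgetting to propositional forgetting. The same argument covers alternating forms in $\mathsf{K45}_n$. The formulas $F_k$ show that size $2^{\Omega(|\phi|)}$ is unavoidable for these normal forms in both logics. We have not tried to optimize the bases $3$ and $9$.
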